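# Optimal Adaptive Stochastic Quantization in Sublinear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Stochastic Quantization (ASQ) selects the $s$ quantization values that minimize the error of unbiased rounding for a given $d$-dimensional vector. On sorted inputs, QUIVER solves it in $O(s\cdot d)$ time and space, and a recent algorithm for Monge graphs needs $O(d\log s)$ time and $O(d)$ space.

We show that linear space is unnecessary. For a read-only sorted vector of $O(\log d)$-bit numbers and any fixed $\varepsilon>0$, we find an optimal solution deterministically in $O(d\log s)$ time using $O(s+\min\{s,\sqrt d\}\cdot d^{\varepsilon})$ words. This is within a factor $d^\varepsilon$ of the output size for every $s$, and within a constant factor when $s\ge d^{1/2+\varepsilon}$.

## 1 Introduction

Stochastic quantization compresses a vector $X\in\mathbb R^d$, such as a gradient or a layer of model weights, by rounding each entry at random to a small set $Q$ while preserving its expectation. The ASQ problem asks for the set of at most $s$ values that minimizes the mean squared error (MSE) for the specific input.

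Exact solutions have been limited by both time and memory. ZipML [2] takes $O(s\cdot d^2)$ time and $O(d^2)$ space. The QUIVER algorithm of Ben Basat, Ben-Itzhak, Mitzenmacher and Vargaftik [1] reduces both to $O(s\cdot d)$. White and Singal [3] pointed out that algorithms for shortest paths with a prescribed number of links in Monge graphs also apply. The most recent of these, by Chi and Lian [4], gives $O(d\log s)$ time and $O(d)$ space. All of these methods store $\Omega(d)$ intermediate numbers in order to output $s$ of them.

In this paper, we introduce SLIVER, an exact algorithm for inputs of bounded precision. It keeps the $O(d\log s)$ runtime and reduces the space to

$$O\big(s+\min\{s,\sqrt d\}\cdot d^{\varepsilon}\big).$$

If $d^{1+o(1)}$ time is allowed, the factor $d^\varepsilon$ becomes $d^{o(1)}$. To our knowledge, this is the first exact ASQ algorithm that combines near-linear time with sublinear space for general $s$.

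The algorithm cuts the dynamic program into regions that can be solved one after another. The quadrangle inequality lets us summarize everything that crosses a cut by a few vertices, at the price of a small error. Good cuts can be found from an approximate solution, and they yield a more accurate one. We alternate between the two steps until the error is zero. Reversing the direction after each step is what allows the cuts to be found in small space.

Several ingredients come from earlier work. The outer loop in Section 6 is the merging scheme of Chi and Lian [4], with its linear-space subroutines replaced. We also use recomputation from checkpoints [10, 11], interlacing of optimal solutions [12], scaling [13], and the trimming of nearly equal states familiar from approximation schemes [14]. The new part is the small-space solver of Sections 4 and 5.

## 2 Background

### 2.1 Motivation

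The usual way to save memory in a dynamic program is to keep only a few of its rows [10]. A row of QUIVER's table has $d$ entries, so this stops at $O(d)$ space. Confining each quantization value to a window of candidates does not suffice either, since one window may contain a constant fraction of the input. We therefore need to solve the dynamic program without holding even one row.

### 2.2 Preliminaries

The input is a read-only array of integers $x_1\le\dots\le x_d$ with $|x_i|\le d^{O(1)}$, and a budget $2\le s\le d$. After scaling, this covers every fixed integer or floating-point format. We use a word RAM with $\Theta(\log d)$-bit words. *Space* counts all writable words, including the output.

Rounding $x\in[a,b]$ without bias to $\{a,b\}$ has variance $(b-x)(x-a)$. For $i<j$, let

$$C[i,j]=\sum_{h=1}^d (x_j-x_h)_+\,(x_h-x_i)_+ ,$$

where $y_+=\max\{y,0\}$. Each summand is a nondecreasing function of $j$ times a nonincreasing function of $i$. Hence $C$ satisfies the quadrangle inequality, as shown in [1]:

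$$C[i,j]+C[i',j']\le C[i,j']+C[i',j]\qquad(i\le i'<j\le j').$$

A *path* with $m$ *links* is a sequence $u_0<\dots<u_m$, and its cost is $\sum_i C[u_{i-1},u_i]$. Some optimal $Q$ consists of input entries and includes $x_1$ and $x_d$ [2], and adding values never increases the MSE. Thus ASQ amounts to finding a cheapest path from $1$ to $d$ with $k=s-1$ links. We fix a positive integer $U=d^{O(1)}$ that bounds all entries of $C$.

### 2.3 Existing ASQ methods

The table lists deterministic bounds for sorted input. See [8] for a survey of the Monge path algorithms.

| Algorithm | Time | Space | Input |
|---|---|---|---|
| ZipML [2] | $O(s\cdot d^2)$ | $O(d^2)$ | real |
| QUIVER [1] | $O(s\cdot d)$ | $O(s\cdot d)$ | real |
| Lagrangian search [5, 6] | $O(d\log d)$ | $O(d)$ | $O(\log d)$ bits |
| Schieber [7], $s=\Omega(\log d)$ | $d\cdot2^{O(\sqrt{\log s\log\log d})}$ | $O(d)$ | real |
| Chi and Lian [4] | $O(d\log s)$ | $O(d)$ | real |
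| **SLIVER** | $O(d\log s)$ | $O(s+\min\{s,\sqrt d\}\,d^\varepsilon)$ | $O(\log d)$ bits |

We use three known facts. In the last two, the endpoints of all paths are fixed. We extend a path by $u_i=u_0$ for $i<0$ and $u_i=u_m$ for $i>m$.

* **SMAWK** [9]. If a $p\times q$ matrix satisfies the quadrangle inequality and its entries can be evaluated in constant time, its column minima can be located in $O(p+q)$ time and space.
* **Convexity** [5, 6]. The minimum cost of an $m$-link path is convex in $m$.
* **Interlacing** [4, Lemma 4.4]. Let $(u_i)$ be a cheapest $m$-link path and let $m'=m\pm1$ be a feasible link count. Some cheapest $m'$-link path has its $i$th vertex in $[u_{i-1},u_{i+1}]$ for every $i$.

## 3 Optimization Without Pre-processing

QUIVER stores the prefix sums $\beta_j=\sum_{h\le j}x_h$ and $\gamma_j=\sum_{h\le j}x_h^2$ and evaluates

$$C[i,j]=-x_ix_j(j-i)+(x_i+x_j)(\beta_j-\beta_i)-(\gamma_j-\gamma_i).$$

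We cannot afford these arrays. Instead, whenever we store an index $j$, we store its *handle* $(j,\beta_j,\gamma_j)$. Two handles give $C[i,j]$ in constant time. One handle gives those of $j\pm1$ in constant time, so an interval can be scanned from either endpoint.

Extend $C$ by setting $w(i,j)=C[i,j]$ for $i<j$, and $w(i,j)=Z(i-j+1)$ for $i\ge j$, where $Z=dU$. Then

$$w(u,v)+w(u',v')\le w(u,v')+w(u',v)\qquad(u\le u',\ v\le v').\tag{1}$$

It suffices to check $u'=u+1$ and $v'=v+1$. The case $v\ge u+2$ is the quadrangle inequality, and $v=u+1$ follows from $Z\ge2U$. For $v=u$ the claim reads $2Z\le w(u,u+1)+2Z$, and for $v<u$ it is an equality.

A *layered problem* has layers $0,\dots,\ell$, each a copy of a nonempty interval of indices. Layers $0$ and $\ell$ are single vertices, the source and the sink. The goal is to pick one vertex per layer so as to minimize the sum of $w$ over consecutive layers. Let $N$ be the number of vertices other than the source, and let $H$ bound the total weight of every such choice.

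In Sections 4 and 5 we fix integers $B$ and $r\ge2$, with $r$ even, such that

$$B\ge(r+1)^2,\qquad B^r\ge\max\{N+2,H\},$$

and we write $S=B^2$. These sections use only that the weights between consecutive layers are nonnegative integers, satisfy (1), and can be evaluated in constant time.

## 4 Approximate Sweeps

Our algorithm is recursive, and its subproblems contain vertices whose values are already known.

**Definition 4.1.** An *instance* has layers $0,\dots,\ell$. From left to right, layer $t$ consists of a stored list of *fixed* vertices, an interval of $n_t$ *free* vertices, and another stored list of fixed vertices. Each part may be empty, and $n_0=0$. The *predecessors* of a vertex are the vertices of the previous layer, and every free vertex must have one. A fixed vertex $v$ comes with a value $f(v)$. For a free vertex,

$$f(v)=\min_u\big(f(u)+w(u,v)\big),$$

where $u$ ranges over its predecessors. The *slack* is $\sigma(u,v)=f(u)+w(u,v)-f(v)\ge0$, and $u$ is a *parent* of $v$ if $\sigma(u,v)=0$.

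A layered problem is an instance whose only fixed vertex is the source, with value $0$. Every value we assign is the weight of a route from that source, so all slacks are at most $H$. The *mirror* of an instance reverses the order within every layer, which preserves (1).

Since we cannot store all the values, we report them piece by piece.

**Definition 4.2.** A *listing* of an instance is a sequence of *batches*, each handed to the caller and then discarded. A batch is an interval of free vertices of one layer. It gives each vertex $v$ with its handle, its value $f(v)$, and one parent $\mathrm{par}(v)$. Every free vertex appears once, and

> **(O)** every free predecessor $z\le\mathrm{par}(v)$ of $v$ appears in a later batch than $v$.

### 4.1 Cutting an instance into regions

**Definition 4.3.** A *$\theta$-guide* assigns a predecessor $p(v)$ to every free vertex $v$ such that $p$ is nondecreasing within each layer, every parent of $v$ is at most $p(v)$, and $\sigma(p(v),v)\le\theta$.

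Give the free vertices of layer $t$ the *positions* $1,\dots,n_t$. All fixed vertices to their left have position $0$, and all those to their right have position $n_t+1$. Let $\pi_t(x)$ be the position of $p(v)$, where $v$ is the free vertex at position $x$ of layer $t$. Set $\pi_t(0)=0$, and $\pi_t(x)=n_{t-1}+1$ for $x>n_t$. Each $\pi_t$ is nondecreasing.

A guide is too large to store, so we access it through chains. A *chain* is a sequence $x,\pi_t(x),\pi_{t-1}(\pi_t(x)),\dots$ with a prescribed start and a prescribed last layer. A *trace* computes a collection of chains, at most $B^4$ of which meet any one layer.

A *frontier* is an integer vector $c$ with $0\le c_t\le n_t+1$ and

$$\pi_t(c_t)\le c_{t-1}\le\pi_t(c_t+1)\qquad(1\le t\le\ell).\tag{2}$$

Both $c^0=0$ and $c^S=(n_t+1)_t$ are frontiers. Given frontiers $c^0\le c^1\le\dots\le c^S$, the *region* $R_a$ consists of the free vertices with positions in $(c^{a-1}_t,c^a_t]$, over all layers $t$. The left inequality of (2) gives

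> **(R)** if $v\in R_a$ and $u$ is a parent of $v$, then every free predecessor $z\le u$ of $v$ lies in $R_1\cup\dots\cup R_a$.

We call the layers $\lceil g\ell/B\rceil$, for $g=1,\dots,B$, the *cut layers*.

**Lemma 4.4.** With $r^2+1$ traces, and $O(\ell B^5)$ additional time per trace, we can find frontiers $c^0\le\dots\le c^S$ such that every region has at most $\lceil n_t/B\rceil$ vertices in each cut layer $t$.

*Proof.* For each cut layer $t$ and each $1\le i<B$, we build a frontier with $c_t=\min\{i\lceil n_t/B\rceil,n_t\}$. Set

$$c_{h-1}=\pi_h(c_h)\quad(h\le t),\qquad c_h=\max\{x\le n_h+1:\pi_h(x)\le c_{h-1}\}\quad(h>t).$$

Both rules satisfy (2). There are fewer than $B^2$ such frontiers, and we compute them simultaneously. One trace handles the first rule.

For the second rule, monotonicity shows that for $t\le h_0<h$ and $x\le n_h+1$,

$$x\le c_h\iff(\pi_{h_0+1}\circ\dots\circ\pi_h)(x)\le c_{h_0}.$$

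Thus, once $c_{h_0}$ is known, a $B$-ary search finds $c_h$ in $r$ traces with $B$ chains each.

We proceed in stages. In every maximal run of unknown coordinates, we pick at most $B$ evenly spaced layers and search for their coordinates, using the known layer that precedes the run as $h_0$. A stage shortens the runs by a factor of $B$, so $r$ stages suffice. Each layer meets at most $B^2$ chains per frontier, and hence at most $B^4$ in total.

Add $c^0$ and $c^S$, and pad with copies of $c^0$ to obtain $S+1$ frontiers. Finally, sort each coordinate separately. Taking order statistics preserves inequalities and commutes with nondecreasing maps, so the sorted vectors still satisfy (2). All the prescribed positions remain region boundaries, which gives the size bound. ∎

### 4.2 Solving the regions in order

A *sweep* of an instance $I$ with integer precision $\tau\ge1$ processes $R_1,\dots,R_S$ in order and defines approximate values $F$. On the fixed vertices of $I$ we have $F=f$. The sweep represents $R_1\cup\dots\cup R_a$ by a small set $P_a$ of *portals*, starting from $P_0=\emptyset$. Step $a$ has two parts.

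1. Let $I_a$ have the free vertices $R_a$. Its fixed vertices are those of $I$ together with $P_{a-1}$, with values $F$. On $R_a$, define $F$ to be the exact values of $I_a$.
2. For each $t\ge1$ with $c_t^a<n_t$, let $j$ be the vertex at position $c^a_t+1$ of layer $t$. Give each vertex $u\in P_{a-1}\cup R_a$ of layer $t-1$ the key $F(u)+w(u,j)$. Starting at the smallest key, form $3B^5$ consecutive buckets of $\tau$ integers each. Put the rightmost vertex of each nonempty bucket in $P_a$.

Two listings of $I_a$ implement this step: one finds the smallest keys and the other fills the buckets. We store only the frontiers and the portal sets, which take $O(\ell B^7)$ words.

**Lemma 4.5.** If the frontiers come from a $2B^5\tau$-guide, then each $I_a$ is an instance and

$$f(v)\le F(v)\le f(v)+(a-1)(\tau-1)\qquad(v\in R_a).$$

*Proof.* We use induction on the layer $t$ of $v$, and show along the way that $v$ has a predecessor in $I_a$. The lower bound follows from $F\ge f$ on layer $t-1$.

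Let $u$ be a parent of $v$ in $I$. If $u$ is fixed in $I$ or lies in $R_a$, then it belongs to $I_a$ and the upper bound follows by induction. Otherwise, (R) gives $u\in R_b$ for some $b<a$.

For $b\le g<a$, let $j_g\le v$ be the vertex at position $c^g_t+1$. We claim that some $u_g\in P_g$ in layer $t-1$ satisfies

$$F(u_g)+w(u_g,y)\le f(u)+w(u,y)+g(\tau-1)\qquad\text{for all }y\ge j_g.\tag{3}$$

Start with $u_{b-1}=u$, which satisfies this inequality with $g=b-1$ for every $y$. Suppose that $u_{g-1}$ has been found. It receives a key in step $g$.

The position of $u$ is at most $c^g_{t-1}$, so (2) gives $u\le z$ for $z=p(j_g)$. By (1),

$$\sigma(u,j_g)\le\sigma(u,j_g)+\sigma(z,v)\le\sigma(u,v)+\sigma(z,j_g)\le2B^5\tau.$$

The key of $u_{g-1}$ is therefore less than $f(j_g)+3B^5\tau$. All keys are at least $f(j_g)$, so $u_{g-1}$ falls in a bucket. Let $u_g\ge u_{g-1}$ be the portal of that bucket. The difference

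$$F(u_g)+w(u_g,y)-F(u_{g-1})-w(u_{g-1},y)$$

is at most $\tau-1$ at $y=j_g$, and by (1) it is nonincreasing in $y$. This proves (3).

The vertex $u_{a-1}$ is a predecessor of $v$ in $I_a$, and (3) with $y=v$ gives the upper bound. ∎

The error does not depend on the number of layers, and a sweep with $\tau=1$ is exact.

### 4.3 Obtaining a better guide

A *replay* of a sweep lists $I_S,I_{S-1},\dots,I_1$, in this order, using the stored portals. It reports $F(v)$ for each $v\in R_a$, along with a parent $\mathrm{par}(v)$ of $v$ in $I_a$.

Assume the hypothesis of Lemma 4.5 and let $e=S(\tau-1)$, so that $f\le F\le f+e$. For $v\in R_a$, set

$$T(v)=F(v)+(S-a+1)e.$$

Call a predecessor $u$ of $v$ in $I$ *admissible* if $F(u)+w(u,v)\le T(v)$. Both $\mathrm{par}(v)$ and all parents of $v$ in $I$ are admissible. Let $q(v)$ be the leftmost admissible predecessor.

**Lemma 4.6.** The map $q$ is a $2B^4\tau$-guide of the mirror of $I$. If $q(v)$ is free, it appears after $v$ in the replay.

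*Proof.* Every parent of $v$ is at least $q(v)$, and

$$\sigma(q(v),v)\le T(v)-f(v)\le(S+1)e\le2B^4\tau.$$

For monotonicity, let $y<y'$ be free vertices of one layer. We claim that

> **(A)** if $u\le\mathrm{par}(y)$ is admissible for $y'$, then it is admissible for $y$.

Let $y\in R_a$, $y'\in R_{a'}$ and $u'=\mathrm{par}(y)$. Since $F(y)=F(u')+w(u',y)$, inequality (1) gives

$$F(u)+w(u,y)-F(y)\le T(y')-\big(F(u')+w(u',y')\big).$$

If $a'=a$, then $u'$ is a predecessor of $y'$ in $I_a$, so the subtracted term is at least $F(y')$. If $a'>a$, that term is at least $f(y')\ge F(y')-e$. In both cases the right side is at most $(S-a+1)e$, which proves (A).

Now either $q(y')>\mathrm{par}(y)\ge q(y)$, or $q(y')$ is admissible for $y$ by (A). Hence $q(y)\le q(y')$.

Finally, let $v\in R_a$ and suppose that $q(v)$ is free. By (R), it lies in $R_b$ for some $b\le a$. If $b<a$, its region is replayed later. If $b=a$, then $q(v)\le\mathrm{par}(v)$ and (O) applies to the listing of $I_a$. ∎

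**Lemma 4.7.** A trace of $q$ takes one replay. The additional time is $O(|Y|+B^5)$ for each batch $Y$, and $O(B^4)$ for each layer and each fixed vertex of $I$. The additional space is $O(\ell B^4)$.

*Proof.* Once a chain reaches position $0$ or $n_t+1$, the rest of it is determined. So we only have to follow chains through free vertices.

Each chain has one slot in every layer that it meets. A slot can hold a vertex with its handle, $T$ and $\mathrm{par}$. The starting slot is filled when the starting vertex is listed.

When a batch $Y$ of layer $t-1$ arrives, consider each chain that continues to this layer and whose slot $t$ holds a vertex $y$ with $\mathrm{par}(y)\ge\min Y$. Find the leftmost vertex of $Y$ that is admissible for $y$, if there is one. Store it in slot $t-1$ if that slot is empty or holds a larger vertex.

For these vertices $y$, the leftmost admissible predecessor that is at least $\min Y$ exists, and by (A) it is nondecreasing in $y$. After sorting the at most $B^4$ slots, one left-to-right scan of $Y$ therefore serves all the chains.

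For correctness, let $y_t$ be the true vertex of a chain in layer $t$. We show, for as long as these vertices are free, that slot $t$ never holds a vertex smaller than $y_t$ and that it receives $y_t$ when $y_t$ is listed. This is true at the start. Suppose it holds for $t$. Any vertex stored in slot $t-1$ is admissible for some $y\ge y_t$, so it is at least $q(y)\ge q(y_t)=y_{t-1}$. If $y_{t-1}$ is free, it is listed after $y_t$ by Lemma 4.6. At that time slot $t$ holds $y_t$, and $\mathrm{par}(y_t)\ge y_{t-1}$, so $y_{t-1}$ is stored.

After the replay we read each chain from its start. The vertex $q(y_t)$ is the leftmost admissible one among the content of slot $t-1$ and the fixed vertices of layer $t-1$. ∎

## 5 The Exact Layered Algorithm

Algorithm 1 combines these steps. Every listing of a smaller instance, whether in a sweep or in a replay, is a recursive call.

**Algorithm 1: List$(I)$**

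1. **If** $\sum_t n_t\le\ell B^{10}$:
   * Solve $I$ in memory, applying SMAWK to each layer.
   * Output the free vertices of layers $\ell,\dots,1$, one batch per layer.
2. **Else if** every cut layer has at most one free vertex:
   * Split $I$ at the cut layers into at most $B$ segments. In each segment, treat the whole first layer as fixed.
   * List the segments from first to last, keeping only the values on the cut layers.
   * Output their listings from last to first.
3. **Else**, start with the guide that maps every free vertex to its rightmost predecessor. **For** $\tau=B^r,B^{r-1},\dots,1$:
   * Compute frontiers by Lemma 4.4, and scan the layers to obtain their handles.
   * Sweep with precision $\tau$.
   * If $\tau>1$, mirror the instance and take $q$ as the guide. If $\tau=1$, output the replay.

**Lemma 5.1.** Algorithm 1 outputs a listing. On a layered problem, it takes $r^{O(r^2)}N$ time and $O(\ell B^{10})$ space.

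*Proof.* *Depth.* Case 2 replaces $\ell$ by at most $\lceil\ell/B\rceil$. It occurs only when $\ell>B$, since otherwise all layers $1,\dots,\ell$ are cut layers and Case 1 applies. It therefore occurs at most $r$ times along a branch of the recursion.

Case 3 keeps the cut layers and replaces each of their sizes $n_t$ by at most $\lceil n_t/B\rceil$. It therefore occurs at most $r$ times in a row. The depth is thus less than $(r+1)^2\le B$. Each level adds at most $3B^5$ fixed vertices to a layer, so every layer has $O(B^6)$ of them.

*Correctness.* Cases 1 and 2 produce exact values. Property (O) holds in Case 1 because layers are output in reverse order. In Case 2 it holds within each segment by induction, and across segments because these are output in reverse order.

In Case 3, the initial guide has slack at most $H\le B^r$, and its chains can be written down directly. By Lemma 4.6, each sweep provides a $2B^5(\tau/B)$-guide, as the next sweep requires. The last sweep has $F=f$ by Lemma 4.5. It runs in the original orientation because $r$ is even.

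In that sweep, the reported $\mathrm{par}(v)$ of a vertex $v\in R_a$ is a parent in $I$. By (R), a free predecessor $z\le\mathrm{par}(v)$ lies in an earlier region or in $R_a$. In the first case it is replayed after $v$. In the second it follows $v$ by (O) for $I_a$.

*Time.* Call a recursive call a *leaf* if Case 1 applies to it. Consider a non-leaf call with last layer $\ell'$ and $N'>\ell'B^{10}$ free vertices. It performs $O(r^3)$ *rounds*, where a round lists at most $B^2$ children whose free vertices partition its own. Indeed, there are at most $r+1$ sweeps, each needing two rounds and $r^2+1$ traces.

We first count the batches of one round. They originate at the leaves of the tree formed by the calls whose output is passed upward. A non-leaf of this tree with $N''$ free vertices has at most $B^2$ leaf children, each producing fewer than $N''/B^{10}$ batches. Calls at the same depth of this tree have disjoint sets of free vertices. The round therefore has $O(N'/B^7)$ batches, which are passed by reference.

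Building the children, solving those that are leaves, updating portals and tracing now cost $O(N'+\ell'B^{10})=O(N')$ per round, excluding the time inside non-leaf children. The total size of all calls grows by a factor of $O(r^3)$ per level, and the depth is $O(r^2)$. This gives $r^{O(r^2)}N$ time. If the initial call is a leaf, it has one fixed vertex and takes $O(N)$ time.

*Space.* A non-leaf stores its instance, its current child, at most two sweeps and one trace, in $O(\ell B^7)$ words. At most $B$ such calls are active, along with one leaf that uses $O(\ell B^{10})$ words. ∎

By (O), we can follow $\mathrm{par}$ from the sink to the source during a single listing, which solves the layered problem. When there are many layers, some of them are small, and this saves further space.

**Lemma 5.2.** A layered problem can be solved in $r^{O(r^2)}N$ time and $O(\ell+\min\{\ell,\sqrt N\}\,B^{10})$ space.

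*Proof.* Let $M=\lceil\sqrt N\rceil$. If $\ell\le M$, use Lemma 5.1. Otherwise, divide layers $1,\dots,\ell$ into consecutive groups of $M$. Mark a smallest layer in each full group, and also mark layers $0$ and $\ell$. Marked layers have at most $M$ vertices, and they split the problem into pieces of $O(M)$ layers.

Suppose we have stored the distances from the source to the first layer of a piece. Add an artificial source with these distances as its edge weights. Inequality (1) is trivial for a single source, so Lemma 5.1 applies in $O(MB^{10})$ space. It gives the distances to the last layer of the piece, or an optimal route to any chosen vertex of that layer.

To recover the whole route, split the sequence of pieces into at most $B$ runs of nearly equal length. Advance through them once, storing the distances at the start of each run. Then recover the routes through the runs recursively, from last to first. The recursion has depth at most $r$, so each piece is listed $O(r)$ times and the stored distances take $O(rBM)$ words. ∎

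## 6 The SLIVER Algorithm

It remains to reduce ASQ to layered problems of total size $O(d\log s)$. We follow Chi and Lian [4], expressing each operation as a layered problem.

A *block* is an interval of indices. Let $P=(u_0,\dots,u_m)$ be a path between its endpoints, and let $m'\in\{m-1,m,m+1\}$ be a feasible link count. Define $\mathrm{Near}(P,m')$ as a cheapest $m'$-link path between the same endpoints whose $i$th vertex lies in $[u_{i-1},u_{i+1}]$ for every $i$.

Such paths exist: keep $P$, delete an interior vertex, or insert one. They cost less than $Z$, so an optimal solution of the layered problem on these windows is increasing. Thus $\mathrm{Near}$ is a layered problem with $\ell=m'$. Its size is linear in the length of the block, since each index lies in at most three windows.

A path is *$\lambda$-optimal* if it minimizes its cost plus $\lambda$ times its number of links, among all paths with the same endpoints. The next lemma, proved in Appendix A, is a form of the classical interlacing argument [12]. Compare also [4, Lemma 4.6].

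**Lemma 6.1.** Let $P$ have $m$ links and be the concatenation of $\lambda$-optimal paths across two adjacent blocks. Then $\mathrm{Near}(P,m')$ is $\lambda$-optimal across their union for some feasible $m'\in\{m-1,m,m+1\}$.

For a block $J$, let $\Delta_J(m)$ be the decrease in the minimum cost from $m$ to $m+1$ links. Set $\Delta_J(0)=\infty$, and $\Delta_J(m)=-\infty$ if $m+1$ links are infeasible. By convexity, $\Delta_J$ is nonincreasing, and a cheapest $m$-link path is $\lambda$-optimal exactly when

$$\Delta_J(m)\le\lambda\le\Delta_J(m-1).\tag{4}$$

Algorithm 2 keeps one path per block $J$, with $m_J$ links.

**Algorithm 2: SLIVER**

1. Let $L$ be the smallest power of two with $kL\ge d-1$. Split $[1,d]$ into blocks of length $L$ that share endpoints, the last possibly shorter. Give each its one-link path, and set $\lambda=U$.
2. **While** $\sum_Jm_J<k$: choose $J$ maximizing $\Delta_J(m_J)$, set $\lambda$ to this value, and replace its path $P$ by $\mathrm{Near}(P,m_J+1)$.
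3. **While** $\sum_Jm_J>k$: choose $J$ minimizing $\Delta_J(m_J-1)$, set $\lambda$ to this value, and replace its path $P$ by $\mathrm{Near}(P,m_J-1)$.
4. **If** one block remains, **return** the entries of $X$ on its path.
5. Merge consecutive blocks in pairs. Give each merged block the best of the candidates in Lemma 6.1, charging $\lambda$ per link. Go to step 2.

**Theorem 6.2.** For every fixed $\varepsilon>0$, SLIVER finds an optimal ASQ solution for a sorted, read-only vector of $O(\log d)$-bit integers in $O(d\log s)$ time and $O(s+\min\{s,\sqrt d\}\cdot d^\varepsilon)$ space. With another choice of parameters, it takes $d^{1+o(1)}$ time and $O(s)+\min\{s,\sqrt d\}\cdot d^{o(1)}$ space.

*Proof.* We maintain that all stored paths are $\lambda$-optimal. This holds initially because links cost between $0$ and $U$. In steps 2 and 3, interlacing shows that $\mathrm{Near}$ returns a cheapest path for the new link count, so it also supplies the required values of $\Delta_J$. The greedy choice preserves (4) in every block. Step 5 preserves the invariant by Lemma 6.1.

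Steps 2 and 3 can always proceed, since the number of blocks is at most $k\le d-1$. The returned path is $\lambda$-optimal and has $k$ links, so it is a cheapest $k$-link path.

There are $O(\log s)$ iterations. The first makes $O(k)$ calls to $\mathrm{Near}$ on blocks of length $O(d/k)$. Suppose a merge leaves $b$ blocks. Each has length $O(d/b)$, and the total link count differs from $k$ by at most $b$. We keep the relevant values of $\Delta_J$ in a heap and update only the block that changes. The merge and the subsequent correction then make $O(b)$ calls. Hence all the layered problems have total size $O(d\log s)$. The heap operations take $O(k\log s)$ time overall.

The paths and the heap take $O(s)$ words. Layered problems are solved one at a time, and each has $\ell=O(s)$, $N=O(d)$ and $H=d^{O(1)}$. By Lemma 5.2, the totals are

$$r^{O(r^2)}\,d\log s\ \text{ time}\qquad\text{and}\qquad O\big(s+\min\{s,\sqrt d\}\,B^{10}\big)\ \text{ space}.$$

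For the first claim, assume $\varepsilon\le1$, and take a sufficiently large even $r=O(1/\varepsilon)$ and $B=\max\{\lceil d^{\varepsilon/10}\rceil,(r+1)^2\}$. For the second, take $B=2^{\Theta(\log^{2/3}d)}$ and $r=\Theta(\log^{1/3}d)$. In both cases all numbers have $O(\log d)$ bits. ∎

## 7 Discussion

We showed that optimal quantization values can be computed in $O(d\log s)$ time with working memory close to the size of the output.

**Limitations:** The improvement is in space, while the runtime matches that of [4]. Unlike QUIVER and [4], our exact algorithm needs bounded precision. It also needs random access to the sorted vector. An unsorted vector that may be rearranged can first be sorted in place in $O(d\log d)$ time. Our bound on the hidden constant is $(1/\varepsilon)^{O(1/\varepsilon^2)}$ as $\varepsilon\to0$, and we have not implemented the algorithm.

**Real-valued inputs:** Let $D=x_d-x_1>0$. As each entry is read, round it down to a grid of step $D/m$ that starts at $x_1$. Each variance changes by at most $2D^2/m$, so the indices returned by SLIVER have MSE at most $\mathrm{opt}+4dD^2/m$ on the original vector. The bounds of Theorem 6.2 hold for any $m=d^{O(1)}$. Whether an exact solution for real inputs admits the same bounds remains open.

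**Weighted inputs and other costs:** For nonnegative $O(\log d)$-bit integer weights, a handle stores the three weighted prefix sums of $1$, $x$ and $x^2$, and nothing else changes. More generally, the proof applies to shortest $k$-link paths in any Monge graph whose weights are nonnegative, polynomially bounded integers that can be evaluated in constant time.

## A Proof of Lemma 6.1

View a path across the union as a sequence indexed by $\mathbb Z$, padded with repetitions of its endpoints. Repetitions are free, and a link $(i,j)$ costs $C[i,j]+\lambda$.

The coordinatewise minimum and maximum of two such sequences are again of this form, and their total cost is at most that of the original two. Indeed, the two steps at a given index are unchanged as a pair, unless they are $(i,j')$ and $(i',j)$ with $i<i'\le j<j'$. In that case $i'$ is not an endpoint of the union, so $i'<j$ and the quadrangle inequality applies.

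Write $P=(u_i)$, and let $\mu=u_h$ be the common endpoint of the two blocks. Then $P$ is cheapest among the sequences that visit $\mu$. Let $V=(v_i)$ be $\lambda$-optimal, indexed so that $v_{h-1}<\mu\le v_h$.

The sequence $\min(V,P)$ visits $\mu$, so it costs at least as much as $P$. Therefore $V'=\max(V,P)$ is $\lambda$-optimal. Next, let $P^+_i=u_{i+1}$. The sequence $\max(V',P^+)$ visits $\mu$ at index $h-1$, so by the same argument $V''=\min(V',P^+)$ is $\lambda$-optimal.

We have $u_i\le V''_i\le u_{i+1}$ for all $i$. Hence $V''_1,\dots,V''_{m-2}$ are interior vertices, and the only other possible interior vertices are $V''_0$ and $V''_{m-1}$. After the padding is removed, $V''$ has $m'\in\{m-1,m,m+1\}$ links. Its $i$th vertex is $V''_i$ or $V''_{i-1}$, and so lies in $[u_{i-1},u_{i+1}]$. Thus $\mathrm{Near}(P,m')$ costs no more than $V''$ and is $\lambda$-optimal. ∎
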